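# SLOW & DIRTY: Sharp Sublinear Rates for an Active Subspace Newton Method on Sparse plus Low-Rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case convergence exponent of QUIC & DIRTY, the proximal Newton method with active subspace selection of Hsieh et al. We treat sparse plus low-rank estimation with the log-determinant or squared loss, with every restricted subproblem solved exactly. The exponent is governed by the number $d$ of dimensions by which the low-rank component misses strict complementarity. For $d\ge1$, the objective gap after $t$ iterations is $O(t^{-2^d/(2^d-1)})$. Our main result is that this bound is attained. For every $d\geq 1$ we construct an instance of order $O(d)$, with a nearly scalar Hessian and a unique solution, on which the gap has exactly this order from suitable starting points arbitrarily close to the solution. Without subspace selection, the sum of the components converges quadratically on the same instance. The lower bound persists when the active subspace is padded with generic fixed directions until only one direction is missing. For $d=0$ the convergence is linear, and $18\times18$ examples show that the ratio can be arbitrarily close to one. The finite identification and quadratic rate stated for the method therefore fail for its low-rank selection rule.

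## 1 Introduction

A "dirty" statistical model writes its parameter as a sum of components, each with its own structure and regularizer. The best known case combines a sparse matrix with a low-rank matrix. It underlies robust PCA [3] and Gaussian graphical models with latent variables [5]. For symmetric $p\times p$ matrices and penalties $\lambda_S,\lambda_L>0$, the estimator is

$$\min_{S,\;L\succeq0}\ \Big\{\mathcal L(S-L)+\lambda_S\|S\|_1+\lambda_L\operatorname{tr}L=:F(S,L)\Big\}.\tag{1}$$

Hsieh, Dhillon, Ravikumar, Becker and Olsen [9] solve such problems by a proximal Newton method in which each component is confined to a small *active subspace*. This extends earlier methods for the $\ell_1$ norm [11] and the nuclear norm [10]. Under a strict complementarity assumption, they state that the active subspace becomes the optimal one after finitely many iterations, and that $Y=S-L$ then converges quadratically.

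There are good reasons to hope that the assumption can be dropped. Without selection, the algorithm is a proximal Newton method in the single variable $Y$, and $Y$ converges quadratically with no complementarity assumption [13, 17]; see [12] for recent work on degenerate solutions. For polyhedral regularizers, some subspace Newton methods also converge quadratically without it [15]. Moreover, the active subspace contains a proximal gradient step, so with one regularizer and a strongly convex loss the rate is at worst linear.

In this paper, we show that with two regularizers even the linear rate is lost. Our key contribution is a **lower bound**. Let $d$ be the number of dimensions by which the low-rank part misses strict complementarity. For the log-determinant and squared losses and every $d\ge1$, we construct well-conditioned instances and starting points for which the method, with exact subproblem solutions, has an objective gap of order exactly $t^{-2^d/(2^d-1)}$. A **matching upper bound** holds on every instance. For $d=0$, we give examples that satisfy the assumptions of [9], yet the method converges only linearly and never identifies the subspace.

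The upper bound follows a known route. Sturm [16] proved Hölder error bounds for linear matrix inequalities, Lourenço [14] showed that polyhedral constraints do not worsen the exponent, and Drusvyatskiy, Li and Wolkowicz [6] derived the corresponding rate for alternating projections. Zhou and So [18] showed that the Lipschitz error bound for nuclear norm problems holds under strict complementarity and can fail without it.

A poor error bound does not, however, give a lower bound for a Newton method. An exact subproblem solution can cross a flat region in one step, and the unrestricted method does so. We must show that the selected subspace misses the flat direction at every iteration. To do this, we adapt an invariant that Akaike [1] and Forsythe [7] used for steepest descent on quadratics. Our instances realize a repeated-squaring chain, in the spirit of Sturm's example, using only the two regularizers in (1).

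**Outline of the paper.** Section 2 gives background, and Section 3 describes the algorithm. We state the convergence results in Section 4 and construct the hard instances in Section 5. The longer proofs are in the Appendix.

## 2 Background and Applications

**Notation.** We write $\theta=(S,L)$, $Y=S-L$, and

$$G=\nabla\mathcal L(Y),\qquad H=\nabla^2\mathcal L(Y),\qquad X=\lambda_LI-G.$$

The norm $\|S\|_1$ sums over all entries, $\|\cdot\|_2$ is the spectral norm, and unmarked norms are Euclidean. We write $x\asymp y$ if $x/y$ lies between two positive constants.

**Applications.** Throughout, $\mathcal L$ is one of the following losses.

- Gaussian graphical model with latent variables: $\mathcal L(Y)=-\log\det Y+\langle\Sigma,Y\rangle$ on $Y\succ0$, where $\Sigma\succeq0$.
- Noisy matrix decomposition: $\mathcal L(Y)=\frac12\|Y-Y_{\rm obs}\|^2$.

Both losses are analytic with positive definite Hessian, and the sublevel sets of $F$ are compact.

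**Optimality.** Let $\Theta^\star$ be the set of minimizers and $F^\star$ the minimum. By strict convexity of $\mathcal L$, all minimizers share the same $Y^\star$, and hence the same $G^\star,H^\star,X^\star$. The optimality conditions are $-G^\star\in\lambda_S\partial\|S^\star\|_1$, $X^\star\succeq0$ and $X^\star L^\star=0$. They give

$$F(\theta)-F^\star=B(Y)+\big(\lambda_S\|S\|_1+\langle G^\star,S\rangle\big)+\langle X^\star,L\rangle,\tag{2}$$

where $B(Y)=\mathcal L(Y)-\mathcal L(Y^\star)-\langle G^\star,Y-Y^\star\rangle$. All three terms are nonnegative, and $B(Y)\asymp\|Y-Y^\star\|^2$ on each sublevel set.

**Definition 1.** *The* defect *of an instance is $d=\dim\ker X^\star-\max\{\operatorname{rank}L:(S,L)\in\Theta^\star\}$.*

Strict complementarity, which is assumption (16) of [9], implies $d=0$.

## 3 The Active Subspace Framework

### 3.1 Quadratic Approximation

Let $h(\theta)=\lambda_S\|S\|_1+\lambda_L\operatorname{tr}L$ if $L\succeq0$, and $h(\theta)=\infty$ otherwise. For a step $\Delta=(\Delta_S,\Delta_L)$, put $\Delta_Y=\Delta_S-\Delta_L$ and

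$$\delta(\Delta)=\langle G,\Delta_Y\rangle+h(\theta+\Delta)-h(\theta),\qquad Q(\Delta)=\delta(\Delta)+\tfrac12\langle\Delta_Y,H\Delta_Y\rangle.\tag{3}$$

Fix $\sigma\in(0,\frac12)$. The step size is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$F(\theta+\alpha\Delta)\le F(\theta)+\sigma\alpha\,\delta(\Delta).\tag{4}$$

### 3.2 Active Subspace Selection

We use the rule that [9] applies to problem (1); see equation (14) and Section 5.1 there. A proximal gradient step of unit length takes $L$ to $[L-X]_+$, the positive semidefinite part of $L-X$. The free entries and free directions are

$$\Omega=\{(i,j):S_{ij}\ne0\text{ or }|G_{ij}|\ge\lambda_S\},\qquad U=\operatorname{range}L+\operatorname{range}[L-X]_++\mathcal N.\tag{5}$$

The rule of [9] has $\mathcal N=\{0\}$. We allow a fixed *padding* subspace $\mathcal N\subset\mathbb R^p$ in order to test whether a larger active subspace helps.

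> **Algorithm 1:** QUIC & DIRTY [9] with exact subproblem solutions
>
> **Input:** an instance of (1), a point $\theta_0$ with $F(\theta_0)<\infty$, and the padding $\mathcal N$.
>
> **for** $t=0,1,\dots$ **do**
> 1. Compute $\Omega_t$ and $U_t$ from (5).
> 2. Minimize $Q(\Delta)$ subject to $\operatorname{supp}\Delta_S\subset\Omega_t$ and $\operatorname{range}\Delta_L\subset U_t$.
> 3. Choose $\alpha$ by (4) and set $\theta_{t+1}=\theta_t+\alpha\Delta$.

## 4 Convergence

For $d\ge1$, let

$$\gamma_d=\frac{2^d}{2^d-1}.$$

The constants implied in the rates below may depend on the instance, the starting point, $\sigma$ and $\mathcal N$.

**Theorem 1.** *Run Algorithm 1, with either loss and any padding, on an instance of defect $d$. If $d=0$, then $F(\theta_t)-F^\star$ converges to zero linearly. If $d\ge1$, then*

$$F(\theta_t)-F^\star=O(t^{-\gamma_d}),\qquad\|Y_t-Y^\star\|=O(t^{-\gamma_d/2}),\qquad\operatorname{dist}(\theta_t,\Theta^\star)=O(t^{-1/(2^{d+1}-2)}).$$

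Appendix 6.1 contains the proof. Our main result is that none of these exponents can be improved, even when the algorithm starts with the correct support and rank. For an instance with a unique minimizer $\theta^\star$ and $\operatorname{rank}L^\star=1$, let

$$\mathcal M=\{(S,L):\operatorname{supp}S=\operatorname{supp}S^\star,\ L\succeq0,\ \operatorname{rank}L=1\}.$$

We say that a property holds *from an open set of nearby starts* if every neighborhood of $\theta^\star$ contains a nonempty, relatively open subset of $\mathcal M$ from all of whose points it holds.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $d\ge1$ and $p\ge C_0d$, or let $d=1$ and $p=6$. For either loss and any $\kappa>1$, there is an instance of order $p$ and defect $d$, with a unique minimizer, $\operatorname{rank}L^\star=1$, and $H^\star$ of condition number at most $\kappa$, that has the following property.*

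*For $\mathcal N=\{0\}$, and for almost every $\mathcal N$ of any given dimension at most $p-3$, Algorithm 1 satisfies*

$$F(\theta_t)-F^\star\asymp t^{-\gamma_d},\qquad\|Y_t-Y^\star\|\asymp t^{-\gamma_d/2},\qquad\|\theta_t-\theta^\star\|\asymp t^{-1/(2^{d+1}-2)}\qquad(t\ge1)$$

*from an open set of nearby starts. In these runs every subproblem has a unique solution, every step size is $1$, and $\dim U_t=\dim\mathcal N+2$.*

We prove this in Appendices 6.3–6.5. Since $d\le p$, the worst exponent of the objective gap over instances of order $p$ is $1+2^{-\Theta(p)}$. In particular, no bound $O(t^{-1-c})$ with a fixed $c>0$ holds in all dimensions. With the largest padding, $U_t$ has dimension $p-1$, so withholding one direction is enough to make the rate sublinear.

The mechanism is as follows. While $L=uu^T$ has rank one, the algorithm acts on $u$ like preconditioned steepest descent with exact line search. If the gradient is split evenly between the flattest and the stiffest directions, the iterates zigzag. We show that the quantity measuring this split can deteriorate only in proportion to the distance travelled. That distance is small, so the zigzag never ends.

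The same argument applies under strict complementarity.

**Theorem 3.** *For either loss, any $\kappa>1$ and any $\rho\in(0,1)$, there is an instance of order $18$ that satisfies assumption (16) of [9] and has a unique minimizer, $\operatorname{rank}L^\star=1$, and $H^\star$ of condition number at most $\kappa$, with the following property. From an open set of nearby starts, Algorithm 1 with $\mathcal N=\{0\}$ satisfies, for some $c>0$ and all $t$,*

$$\dim U_t=2,\qquad F(\theta_t)-F^\star\ge c\rho^t,\qquad\|Y_t-Y^\star\|+\|Y_{t+1}-Y^\star\|\ge c\rho^t.$$

*For the squared loss, the same runs occur when $S$ and $L$ range over all square matrices, $L$ is penalized by the nuclear norm, and the subspace is selected by singular value thresholding as in [9, (14)].*

Appendix 6.6 contains the proof. Thus Theorems 2 and 3 of [9] do not hold for this selection rule. The subspace $\operatorname{span}\{u_iv_j^T\}$ used there is smaller than the tangent space with respect to which the nuclear norm is decomposable [4], and it omits the directions that rotate the range of $L$.

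Our lower bounds concern rule (5) and particular starting points, and the matrices $S^\star$ in our examples are dense. We make no claim about instances that satisfy incoherence conditions, rules that retain past directions, or Newton steps on the whole fixed-rank manifold [2].

## 5 Hard Instances

### 5.1 Planting a Solution

For $(y,x)\in\mathbb R\times\mathbb R^d$, put $w_j=x_{j+1}+\dots+x_d$, so that $w_d=0$. Define the quadratic forms

$$q_0=y^2,\qquad q_j=x_j^2-2yw_j-w_j^2\quad(1\le j\le d).\tag{6}$$

Near $(1,0)$, the equations $q_1=\dots=q_{d-1}=0$ say that $x_{j+1}\approx x_j^2/2$.

**Definition 2.** *Let $Z$ be a symmetric matrix with unit diagonal, entries in $[-1,1]$, and least eigenvalue $-\lambda<0$. Let $E=\{(i,j):|Z_{ij}|<1\}$. We call $Z$ a* pattern of depth $d\ge0$ *if there is a linear isomorphism $(y,x)\mapsto u(y,x)$ from $\mathbb R\times\mathbb R^d$ onto $\ker(\lambda I+Z)$ such that the quadratic forms $u_i(y,x)u_j(y,x)$, $(i,j)\in E$, have the same span as $q_0,\dots,q_d$.*

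Given a pattern, choose a small $\lambda_S>0$, and scale the isomorphism so that $u^\star=u(1,0)$ has $\|u^\star\|^2=\lambda_S$. Let $Z^\circ$ be $Z$ with its entries in $E$ set to zero, and put

$$\lambda_L=\lambda\lambda_S,\qquad S^\star=I+\lambda_SZ^\circ,\qquad L^\star=u^\star u^{\star T},\qquad Y^\star=S^\star-L^\star.$$

The *planted instance* has data $\Sigma=(Y^\star)^{-1}-\lambda_SZ$ or $Y_{\rm obs}=Y^\star+\lambda_SZ$. As $\lambda_S\to0$, both $Y^\star$ and $\Sigma$ tend to $I$. So for small $\lambda_S$ they are positive definite, and the condition number of $H^\star$ is at most $\kappa$.

**Lemma 1.** *The planted instance has the unique minimizer $(S^\star,L^\star)$, and its defect is $d$.*

*Proof.* We have $G^\star=-\lambda_SZ$ and $X^\star=\lambda_S(\lambda I+Z)$, so the optimality conditions hold. By (2), any minimizer has $Y=Y^\star$, $S=0$ on $E$, and $L=\sum_ku(y^k,x^k)u(y^k,x^k)^T$ for some points $(y^k,x^k)$. Thus $L=L^\star$ on $E$, which gives $\sum_kq_j(y^k,x^k)=q_j(1,0)$ for all $j$. Taking $j=d,d-1,\dots,1$ in turn shows that every $x^k$ vanishes. Then $j=0$ gives $L=L^\star$. Finally, $\dim\ker X^\star=d+1$. $\square$

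### 5.2 A Model with Six Variables

For $0\le\tau<1$, let

$$Z_\tau=\begin{pmatrix}1&0&-1&-1&-1&1\\0&1&-1&-1&1&-1\\-1&-1&1&-0.9&1&1\\-1&-1&-0.9&1&-1&-1\\-1&1&1&-1&1&0.9-\tau\\1&-1&1&-1&0.9-\tau&1\end{pmatrix},\qquad Z'_\tau=(Z_\tau-2I)\otimes J_3+2I,$$

where $J_k$ denotes the $k\times k$ all-ones matrix.

**Proposition 1.** *The matrices $Z_\tau$ and $Z'_\tau$ are patterns, of depth $1$ if $\tau=0$ and of depth $0$ if $\tau>0$. For $Z'_\tau$ we have $\lambda=8.5$ and $Z'_\tau\prec\lambda I$.*

*Proof.* Use the basis formed by the pairs $(e_1+e_2,\,e_3+e_4)$, $(e_1-e_2,\,e_5-e_6)$ and $(e_3-e_4,\,e_5+e_6)$. In this basis $1.5I+Z_\tau$ is block diagonal, with blocks

$$\begin{pmatrix}2.5&-2\\-2&1.6\end{pmatrix},\qquad\begin{pmatrix}2.5&-2\\-2&1.6+\tau\end{pmatrix},\qquad\begin{pmatrix}3.4&2\\2&3.4-\tau\end{pmatrix}.$$

Its eigenvalues lie in $[0,5.4]$. For $\tau=0$, its kernel consists of the vectors

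$$u(y,x)=y\,(4,4,5,5,0,0)+x\,(4,-4,0,0,5,-5).$$

The pairs $(1,2),(3,4),(5,6)$ give the forms $16(y^2-x^2)$, $25y^2$ and $-25x^2$, whose span is that of $q_0$ and $q_1$. For $\tau>0$, only the line $x=0$ remains in the kernel.

Passing to $Z'_\tau$ repeats each coordinate of each eigenvector three times and maps the eigenvalues into $[-8.5,\,7.7]$. It adds the eigenvalue $2$ and produces the same forms. $\square$

Theorem 2 thus gives a latent-variable model with six observed variables on which $\|Y_t-Y^\star\|\asymp1/t$ from suitable starts.

### 5.3 Arbitrary Defect

Consider the vectors $(a_0,b_0,\dots,a_d,b_d)$ that satisfy

$$a_j+b_j=2a_{j+1}\quad(0\le j<d),\qquad a_d=b_d.\tag{7}$$

If we also ask that $a_jb_j=1$, this is Heron's iteration $a_{j+1}=\frac12(a_j+1/a_j)$, which squares the error at each step. In the coordinates $y=a_d$ and $x_j=a_{j-1}-a_j$, we have $a_j=y+w_j$ and

$$a_db_d=q_0,\qquad a_{j-1}b_{j-1}=(a_j+x_j)(a_j-x_j)=q_0-q_j.\tag{8}$$

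It therefore suffices to realize (7) as the bottom eigenspace of a matrix whose entries are $\pm1$ except at the pairs $(a_j,b_j)$.

**Proposition 2.** *There is an absolute constant $C_0$ such that a pattern of depth $d$ and order $p$ exists whenever $d\ge1$ and $p\ge C_0d$.*

The construction is in Appendix 6.2. We have not tried to keep $C_0$ small.

## 6 Appendix

Throughout, $D=2^{d+1}$, and $c,C$ denote positive constants that may change from line to line.

### 6.1 Proof of Theorem 1

We use Hoffman's bound [8]: if two polyhedra intersect, the distance from any point to their intersection is at most a constant times the sum of its distances to the two polyhedra. The next lemma is a form of the error bounds of [16, 14]. We include a proof to make the exponent explicit.

**Lemma 2.** *Let $\mathcal P$ be a polyhedron of symmetric $n\times n$ matrices. Suppose that the set $\mathcal C$ of its positive semidefinite members is nonempty and has largest rank $n-d$. Then, for $\Lambda\succeq0$ in any bounded set, $\operatorname{dist}(\Lambda,\mathcal C)\le C\operatorname{dist}(\Lambda,\mathcal P)^{2^{-d}}$.*

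*Proof.* We use induction on $d$. Let $\Lambda'\in\mathcal P$ be nearest to $\Lambda$, at distance $\epsilon$.

If $d=0$, fix $\Lambda_0\succ0$ in $\mathcal P$ and put $\tau=\min\{1,\epsilon/\lambda_{\min}(\Lambda_0)\}$. Then $(1-\tau)\Lambda'+\tau\Lambda_0$ lies in $\mathcal C$, within $O(\epsilon)$ of $\Lambda$.

If $d>0$, separate $\mathcal P$ from the open cone of positive definite matrices. This gives a nonzero $R\succeq0$ with $\langle R,\cdot\rangle\le0$ on $\mathcal P$. Let $v$ be a unit eigenvector of $R$ with positive eigenvalue. Every member of $\mathcal C$ annihilates $v$. Also $v^T\Lambda v=O(\epsilon)$, so $\|\Lambda v\|=O(\sqrt\epsilon)$. The compression of $\Lambda$ to $v^\perp$ is therefore positive semidefinite and within $O(\sqrt\epsilon)$ of $\Lambda$. By Hoffman's bound, it is within $O(\sqrt\epsilon)$ of the polyhedron of members of $\mathcal P$ that annihilate $v$. Apply the induction hypothesis on $v^\perp$. $\square$

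**Growth.** Let $\theta$ lie in a fixed sublevel set, and put $e=F(\theta)-F^\star$. The middle term of (2) vanishes on a polyhedral cone $\mathcal Q$, and an entrywise comparison shows that it is at least $c\operatorname{dist}(S,\mathcal Q)$. Let $\Lambda$ be the compression of $L$ to $\ker X^\star$. By (2), the quantities $\|Y-Y^\star\|$, $\operatorname{dist}(S,\mathcal Q)$ and $\|L-\Lambda\|$ are all $O(\sqrt e)$.

By Hoffman's bound, $\Lambda$ is then within $O(\sqrt e)$ of

$$\mathcal P=\{\Lambda':\operatorname{range}\Lambda'\subset\ker X^\star,\ Y^\star+\Lambda'\in\mathcal Q\}.$$

The positive semidefinite members of $\mathcal P$ are exactly the optimal matrices $L$. Lemma 2 gives

$$\operatorname{dist}(\theta,\Theta^\star)\le Ce^{1/D}.\tag{9}$$

**Descent.** Suppose that $e>0$. The minimizer $\Delta'$ of $\delta(\Delta)+\frac12\|\Delta\|^2$ is the unit proximal gradient step. By (5), it is feasible in step 2 of Algorithm 1. Let $\theta^\star$ be the minimizer nearest to $\theta$. Convexity gives $\delta(\tau(\theta^\star-\theta))\le-\tau e$ for $\tau\in[0,1]$. Optimizing over $\tau$ and using (9), we obtain

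$$\delta(\Delta')+\tfrac12\|\Delta'\|^2\le-\tfrac12\min\{e,\ e^2/\|\theta-\theta^\star\|^2\}\le-ce^{2-2^{-d}}.$$

Since $H$ is bounded, a small fixed $\tau>0$ satisfies $Q(\tau\Delta')\le\tau\big(\delta(\Delta')+\frac12\|\Delta'\|^2\big)$. Hence the step $\Delta$ of the algorithm satisfies

$$\delta(\Delta)\le Q(\Delta)\le-ce^{2-2^{-d}}.$$

From $Q(\Delta)\le0$ we also get $c\|\Delta_Y\|^2\le-\delta(\Delta)\le\|G\|\|\Delta_Y\|+h(\theta)$, so $\Delta_Y$ is bounded. For all $\alpha$ below a fixed threshold, therefore,

$$F(\theta+\alpha\Delta)-F(\theta)\le\alpha\delta(\Delta)+C\alpha^2\|\Delta_Y\|^2\le\sigma\alpha\delta(\Delta).$$

The accepted step sizes are thus bounded below, and the gaps satisfy $e_{t+1}\le e_t-ce_t^{2-2^{-d}}$.

For $d=0$ this is linear convergence. For $d\ge1$, the quantity $e_t^{-1/\gamma_d}$ grows by at least a constant in each step, so $e_t=O(t^{-\gamma_d})$. The other two bounds follow from (2) and (9). $\square$

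### 6.2 Proof of Proposition 2

Let $n=2d+2$, and write (7) as $\Phi v=0$ with an integer matrix $\Phi$. Its rows have $\ell_1$ norm at most $4$ and its columns at most $3$. Let $\mathsf H_k$ denote the symmetric Sylvester–Hadamard matrix of order $k$, for $k$ a power of two.

**A matrix with entries $0,\pm1$.** The integer matrix $16I-\Phi^T\Phi$ is diagonally dominant. It therefore equals $\Gamma\Gamma^T$, where each column of $\Gamma$ has the form $e_i$ or $e_i\pm e_j$, and each row has at most $16$ nonzero entries. A column shares a row with at most $30$ other columns. Color the columns with $31$ colors so that columns of the same color have disjoint supports.

Let $n'$ be the least power of two with $n'\ge16n$, and pad $\Gamma$ with zeros to $n'$ columns. Let $\Gamma_i$ be $\Gamma$ with all columns not of color $i$ set to zero. Define

$$R=[\Gamma_1\mathsf H_{n'},\dots,\Gamma_{31}\mathsf H_{n'}],\qquad M=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad s=4\sqrt{n'}.$$

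Each row of $\Gamma_i\mathsf H_{n'}$ is either zero or has all entries $\pm1$. Moreover, $RR^T=s^2I-n'\Phi^T\Phi$. So $\|M\|_2=s$, and the eigenspace of $M$ for $-s$ is

$$\{(v,-R^Tv/s):\Phi v=0\}.\tag{10}$$

**Filling in the zeros.** The order of $M$ is at most $32n'$. Take the leading principal submatrix of $\mathsf H_{32n'}$ of the same order as $M$; its spectral norm is at most $\sqrt2s$. Obtain $M'$ from it by setting to zero the entries in the support of $M$, those on the diagonal, and those at the positions $(a_j,b_j)$ and $(b_j,a_j)$.

The support of $M$ is a disjoint union of $31$ off-diagonal rectangles and their transposes. Removing one such pair changes the matrix by at most $\sqrt2s$ in spectral norm. Hence $\|M'\|_2\le32\sqrt2s+2\le64s$.

Let $k=2^{13}$ and $J'=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)\otimes\mathsf H_{k/2}$. Then $J'$ is a symmetric sign matrix, $J'\mathbf 1=0$, and $\|J'\|_2=128$. Define

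$$Z=(M-I)\otimes J_k+M'\otimes J'+2I.$$

This matrix has unit diagonal. Its blocks at $(a_j,b_j)$ and $(b_j,a_j)$ are zero, and all other entries are $\pm1$.

On vectors of the form $v\otimes\mathbf 1$, the matrix $Z$ acts as $k(M-I)+2I$. The least eigenvalue there is $-\lambda$, where $\lambda=ks+k-2$. On the orthogonal complement, its spectral norm is at most $64s\cdot128+2=ks+2<\lambda$. Thus $\ker(\lambda I+Z)$ is the space (10) tensored with $\mathbf 1$.

By (8), $Z$ is a pattern of depth $d$, and its order is $O(d)$. To reach any larger order, take the direct sum with an identity matrix. The new pairs in $E$ contribute only the zero form. $\square$

### 6.3 One Iteration near a Planted Solution

Fix a planted instance of depth $d$. If $d=0$, take $\mathcal N=\{0\}$. If $d\ge1$, let $u^\circ=u(0,e_1)$ and assume that

$$\dim\mathcal N\le p-3,\qquad\mathcal N\cap\operatorname{span}(u^\star,u^\circ)=\{0\}.\tag{11}$$

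This holds for $\mathcal N=\{0\}$ and for almost every subspace of each allowed dimension.

**A smooth chart.** Let $\mathcal S$ be the space of symmetric matrices that vanish on $E$. The points $z=(S,u)\in\mathcal S\times\mathbb R^p$ near $z^\star=(S^\star,u^\star)$ parametrize $\mathcal M$ near $\theta^\star$, through $\theta=(S,uu^T)$. By (2),

$$\varphi(z):=F(\theta)-F^\star=B(S-uu^T)+u^TX^\star u,\qquad g:=\nabla\varphi(z)=\big(\Pi_{\mathcal S}(G-G^\star),\ 2Xu\big).\tag{12}$$

Here $\Pi$ denotes orthogonal projection. Let $A=\nabla^2\varphi(z)$, and let a star mark values at $z^\star$. The quadratic form of $A^\star$ at $(\dot S,v)$ is

$$\langle\dot Y,H^\star\dot Y\rangle+2v^TX^\star v,\qquad\dot Y=\dot S-u^\star v^T-vu^{\star T}.$$

If it vanishes, then $v=u(y,x)$ for some $(y,x)$, and $\dot S=u^\star v^T+vu^{\star T}$ vanishes on $E$. The latter means that every $q_j$ has derivative zero at $(1,0)$ in the direction $(y,x)$, that is, $y=x_2=\dots=x_d=0$. These conditions are also sufficient. Hence $A^\star\succ0$ if $d=0$. If $d\ge1$, then $\ker A^\star$ is a line whose $u$-component is spanned by $u^\circ$.

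**Reduced coordinates.** Let $\mu$ be the largest eigenvalue of $uu^T-X$. At $z^\star$ it is simple and equals $\|u^\star\|^2>0$. Put

$$N=\mathcal S\times(\operatorname{span}(u)+\mathcal N),\qquad P=\operatorname{diag}\big(I,(\mu I+X)^{-1}\big)\succ0,\qquad V=N+\operatorname{span}(Pg).$$

By the description of $\ker A^\star$ and by (11), $A$ is positive definite on $N$ for $z$ near $z^\star$.

Using Gram–Schmidt, choose a matrix $T$, smooth in $z$, whose columns form a basis of $N^\perp$ with $T^TPT=I$. Let $W$ be the unique matrix such that the columns of $W-PT$ lie in $N$ and the columns of $AW$ lie in $N^\perp$. Set $K=W^TAW$. These matrices are smooth in $z$, and

$$T^TW=I,\qquad AW=TK.\tag{13}$$

Let $a$ and $b$ be the least and greatest eigenvalues of $K^\star$. The range of $W^\star$ is the $A^\star$-orthogonal complement of $N^\star$, so it contains $\ker A^\star$. If $d\ge1$, it follows that $a=0$ is a simple eigenvalue. In that case $b>0$, because $K^\star$ has order $p-1-\dim\mathcal N\ge2$. If $d=0$, then $a>0$, and we assume that $a<b$; this is verified in Appendix 6.6.

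Write $g=Tr+g_N$ with $g_N\in N$. For a unit vector $\nu$, let $\beta(K,\nu)=\|K\nu-(\nu^TK\nu)\nu\|$. When $r\ne0$, define

$$\nu=\frac r{\|r\|},\qquad m=\nu^TK\nu,\qquad\beta=\beta(K,\nu),\qquad\varepsilon=\|r\|+\frac{\|g_N\|}{\|r\|}.$$

**Balanced points.** For any unit vector $\nu$, with $\bar m=\nu^TK^\star\nu$, we have

$$\beta(K^\star,\nu)^2=(b-\bar m)(\bar m-a)-\nu^T(bI-K^\star)(K^\star-aI)\nu.$$

So $\beta(K^\star,\nu)\le\bar\beta:=(b-a)/2$. Equality holds exactly when $\nu$ has half of its squared length in each of the two extreme eigenspaces, and then $\bar m=(a+b)/2$.

By compactness, we can fix $\vartheta\in(0,\bar\beta/4)$ so small that $\beta(K^\star,\nu)\ge\bar\beta-3\vartheta$ has two consequences: $\bar m\ge b/3$, and the projection of $\nu$ on the eigenspace of $a$ has length at least $\frac12$. Call $z$ *balanced* if

$$\|z-z^\star\|\le\eta,\qquad r\ne0,\qquad\varepsilon\le\eta,\qquad\beta\ge\bar\beta-2\vartheta.$$

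Here $\eta>0$ is sufficiently small. Implied constants do not depend on $\eta$ or $z$, and $o(1)$ denotes a quantity that tends to zero uniformly as $\eta\to0$. At a balanced point both consequences hold, and moreover $m\in[b/4,2b]$, $\beta\ge\bar\beta/2$ and $\|g\|\asymp\|r\|$.

Let $\varphi_z(z')=\varphi(z)+Q(\theta'-\theta)$ be the model (3) written in the chart. It arises from (12) by replacing $B$ with its second-order expansion at $Y$. So it has gradient $g$ and Hessian $A$ at $z$, and uniformly bounded third derivatives.

**Lemma 3.** *If $z$ is balanced, then $\dim V=\dim N+1$, and the restriction of $\varphi_z$ to $z+V$ has a critical point $z^+$ such that*

$$z^+-z=-\frac{Wr}m+O(\varepsilon\|r\|),\qquad\|r^+\|=\Big(\frac\beta m+O(\varepsilon)\Big)\|r\|,\qquad\varepsilon^+=O(\|r\|),\qquad\beta^+\ge\beta-O(\varepsilon).$$

*Proof.* Modulo $N$, the vector $Pg/\|r\|$ equals $v:=W\nu+Pg_N/\|r\|=W\nu+O(\varepsilon)$. Since $T^TW\nu=\nu$, the vector $v$ is bounded away from $N$, and $V=N\oplus\operatorname{span}(v)$.

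The vector $W\nu$ is $A$-orthogonal to $N$, and $(W\nu)^TA(W\nu)=m\ge b/4$. Hence $A$ is uniformly positive definite on $V$. It follows that $\varphi_z$ is uniformly strongly convex on a ball of fixed radius about $z$ in $z+V$.

By (13), the gradient of $\varphi_z$ at the point $z-\|r\|v/m$ is

$$T(r-Kr/m)+O(\varepsilon\|r\|).$$

The first term is orthogonal to $N$ and to $W\nu$, so the projection of this gradient on $V$ is $O(\varepsilon\|r\|)$. Strong convexity gives a critical point $z^+$ within $O(\varepsilon\|r\|)$ of that point. This proves the first estimate.

The same expansion holds for $g^+=\nabla\varphi(z^+)$, and $T^+=T+O(\|r\|)$. Therefore

$$r^+=r-\frac{Kr}m+O(\varepsilon\|r\|)=\|r\|\Big(\frac\beta m\nu'+O(\varepsilon)\Big),\qquad\nu':=\frac{m\nu-K\nu}\beta.$$

Since $\nu'$ is a unit vector, this proves the second estimate. It also gives $\|r^+\|\asymp\|r\|$ and $\nu^+=\nu'+O(\varepsilon)$.

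Next, $g^+-\nabla\varphi_z(z^+)=O(\|r\|^2)$, and $N^+\subset V$. So $g_N^+=O(\|r\|^2)$, which proves the third estimate.

Finally, $\nu$ is orthogonal to $\nu'$, so

$$\beta(K,\nu')\ge|\nu^TK\nu'|=\frac{\|K\nu\|^2-m^2}\beta=\beta.$$

This is Akaike's inequality [1]. Replacing $(K,\nu')$ by $(K^+,\nu^+)$ changes the left side by $O(\varepsilon)$. $\square$

We now show that the algorithm takes this step, provided that

$$v^TXv\ge\|r\|\,\|v\|^2\quad\text{for all }v\perp u.\tag{14}$$

**Lemma 4.** *Suppose that $z$ and $z^+$ are balanced and that both satisfy (14). Then at $z$ we have $\dim U=\dim\mathcal N+2$, the subproblem has a unique solution, and Algorithm 1 moves to $z^+$ with step size $1$.*

*Proof.* We have $|G^\star_{ij}|<\lambda_S$ on $E$ and $S^\star_{ij}\ne0$ off $E$. So $\Omega$ is the complement of $E$.

By (14), $uu^T-X$ is negative definite on $u^\perp$, so $\mu$ is its only positive eigenvalue. The corresponding eigenvector is proportional to

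$$\mu(\mu I+X)^{-1}u=u-(\mu I+X)^{-1}Xu.$$

Comparing with (12) gives $\mathcal S\times U=V$. This determines $\dim U$.

Put $\hat G=G+H(Y^+-Y)$ and $\hat X=\lambda_LI-\hat G$. Criticality of $z^+$ means that

$$\Pi_{\mathcal S}(\hat G-G^\star)=0,\qquad\hat Xu^+\perp U.\tag{15}$$

We have $\hat X=X^+ +O(\|r\|^2)$ and $\|r^+\|\asymp\|r\|$. By (14) at $z^+$, the matrix $\hat X$ is positive definite on $(u^+)^\perp$. Since $u^+\in U$, the compression of $\hat X$ to $U$ is positive semidefinite with kernel $\operatorname{span}(u^+)$. Also, $S^+$ has the same signs as $S^\star$. Together with (15), these are the optimality conditions of the convex subproblem at $(S^+,u^+u^{+T})$.

Any other solution has the same value of $Y$, by strict convexity, and hence the same $\hat X$. Its low-rank part is therefore a multiple of $u^+u^{+T}$. This matrix has a nonzero entry in $E$, because $q_0(1,0)\ne0$ and $u^+$ is near $u^\star$. That entry of $Y$ determines the multiple, so the solution is unique.

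Finally, $Q(\Delta)\le Q(\tau\Delta)\le\tau\delta(\Delta)+\frac{\tau^2}2\langle\Delta_Y,H\Delta_Y\rangle$ for $\tau\in(0,1)$. Letting $\tau\uparrow1$ gives $\delta(\Delta)\le-\langle\Delta_Y,H\Delta_Y\rangle$. Thus

$$F(\theta+\Delta)-F(\theta)=Q(\Delta)+O(\|\Delta_Y\|^3)\le\big(\tfrac12-o(1)\big)\delta(\Delta),$$

and (4) accepts $\alpha=1$. $\square$

### 6.4 The Flat Valley

Let $d\ge1$. Now $X^\star$ is singular on $(u^\star)^\perp$, so (14) needs a proof. Let $f$ be a unit null vector of $K^\star$, and put

$$\zeta=W^\star f,\qquad\ell=T^\star f,\qquad\xi=\langle\ell,z-z^\star\rangle.$$

Then $\zeta$ spans $\ker A^\star$ and $\langle\ell,\zeta\rangle=1$. The vector $\ell$ has the form $(0,\ell_u)$. The $u$-component of $\zeta$ is $\chi u^\circ$ for some $\chi\ne0$, so $\langle\ell_u,u^\circ\rangle=1/\chi$.

The Hessian $A^\star$ is positive definite on $\ell^\perp$. By the implicit function theorem, the local minimizer $\bar z(\xi)$ of $\varphi$ on the slice with coordinate $\xi$ is analytic in $\xi$. With $\psi(\xi)=\varphi(\bar z(\xi))$, we have

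$$\nabla\varphi(\bar z(\xi))=\psi'(\xi)\ell,\qquad\bar z(\xi)=z^\star+\xi\zeta+O(\xi^2).\tag{16}$$

**Lemma 5.** *We have $\psi(\xi)=c_0\xi^D+O(|\xi|^{D+1})$ for some $c_0>0$.*

*Proof.* Inequality (9) gives $\psi(\xi)\ge c\xi^D$. Since $\psi$ is analytic, it remains to prove the reverse bound.

Set $y=1$. By the implicit function theorem, the equations $q_1=\dots=q_{d-1}=0$ determine $x_2,\dots,x_d$ as analytic functions of $x_1$ near zero. Along this curve $w_j=O(x_j^2)$, and $x_{j+1}=w_j-w_{j+1}$ gives $x_{j+1}=O(x_j^2)$. Hence $q_d=x_d^2=O(x_1^{D/2})$.

Take $u=u(1,x)$ and $S=S^\star+\Pi_{\mathcal S}(uu^T-L^\star)$. Then $X^\star u=0$. The matrix $Y-Y^\star$ is supported on $E$, and by Definition 2 it is $O(x_1^{D/2})$. So $\varphi=O(x_1^D)$, while $\xi=x_1/\chi+O(x_1^2)$. $\square$

Let $\mathcal H=\{u(0,x):x\in\mathbb R^d\}\oplus(\ker X^\star)^\perp$. This is a hyperplane that does not contain $u^\star$.

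**Lemma 6.** *At $\bar z(\xi)$, for small $\xi\ne0$, we have $v^TXv\ge c\,\xi^{D-2}\|v\|^2$ for all $v\in\mathcal H$.*

*Proof.* Write $u=u(y,x)+u'$ with $u'\perp\ker X^\star$. By (12) and Lemma 5, the quantities $u'$, $Y-Y^\star$ and $X-X^\star$ are all $O(\xi^{D/2})$. By (16), $y=1+o(1)$ and $x_1=\chi\xi+O(\xi^2)$.

*Signs of the coordinates.* The entries of $Y-Y^\star$ in $E$ give $q_j(y,x)=O(\xi^{D/2})$ for $j\ge1$. That is, $w_j=(\frac12+o(1))x_j^2+O(\xi^{D/2})$. Since $x_{j+1}=w_j-w_{j+1}$, we obtain

$$x_{j+1}=(\tfrac12+o(1))x_j^2+O(\xi^{2^d})\qquad(1\le j<d).$$

By induction, $x_j\asymp\xi^{2^{j-1}}$ for $2\le j\le d$. In particular, these coordinates are positive.

*Signs of the multipliers.* By (12) and (16), $\Pi_{\mathcal S}(G-G^\star)=0$, so $X-X^\star$ is supported on $E$. Its quadratic form on $\ker X^\star$ is therefore $\sum_{j=0}^d\omega_jq_j$ for some numbers $\omega_j$. We also have $2Xu=\psi'(\xi)\ell_u$. For fixed $v\in\ker X^\star$, it follows that

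$$2v^T(X-X^\star)u(y,x)=\psi'(\xi)\langle\ell_u,v\rangle+O(\xi^D).$$

The left side is a directional derivative of $\sum_j\omega_jq_j$ at $(y,x)$. Taking $v=u(0,e_j)$ gives

$$2\omega_1x_1=\frac{\psi'(\xi)}\chi+O(\xi^D),\qquad\omega_jx_j=\sum_{i=1}^{j-1}\omega_i(y+w_i)+O(|\xi|^{D-1})\quad(2\le j\le d).$$

The first equation shows that $\omega_1\asymp\xi^{D-2}$, so $\omega_1>0$. For $j\ge2$, the coordinate $x_j$ is positive and tends to zero. The second equation then shows inductively that $\omega_j\ge2d\sum_{i=1}^{j-1}\omega_i$ for small $\xi$.

*Positivity.* Let $\tilde x\in\mathbb R^d$, with tail sums $\tilde w_i$. Since $\tilde w_i^2\le d\sum_{j>i}\tilde x_j^2$,

$$\sum_j\omega_jq_j(0,\tilde x)\ge\sum_{j=1}^d\Big(\omega_j-d\sum_{i=1}^{j-1}\omega_i\Big)\tilde x_j^2\ge\tfrac12\omega_1\|\tilde x\|^2.$$

For $v=v_1+v_2$ with $v_1=u(0,\tilde x)$ and $v_2\perp\ker X^\star$, we conclude that

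$$v^TXv\ge c\,\xi^{D-2}\|v_1\|^2-C\xi^{D/2}\|v_1\|\|v_2\|+c\|v_2\|^2.$$

The cross term is absorbed because $\xi^D=o(\xi^{D-2})$. $\square$

**Lemma 7.** *Every balanced point satisfies (14), and*

$$f^Tr=(1+o(1))\psi'(\xi),\qquad\|r\|\asymp|\xi|^{D-1},\qquad\|z-\bar z(\xi)\|=O(|\xi|^{D-1}).$$

*Proof.* Put $k=z-\bar z(\xi)\in\ell^\perp$. By (16), $g=\psi'(\xi)\ell+(A^\star+o(1))k$. Pairing with $k$ gives $\|k\|=O(\|r\|)$. Pairing with $\zeta$ and using (13) gives $f^Tr=\psi'(\xi)+o(\|r\|)$. At a balanced point $|f^Tr|\ge\frac12\|r\|$. The three estimates now follow from Lemma 5, and they show that $\xi\ne0$.

Let $v\perp u$ be a unit vector, and write $v=v'+\tau u$ with $v'\in\mathcal H$. Then $\tau=O(1)$ and $1\le\|v'\|=O(1)$. Both $Xu$ and the difference between the values of $X$ at $z$ and $\bar z(\xi)$ are $O(|\xi|^{D-1})$. Lemma 6 gives

$$v^TXv\ge c\,\xi^{D-2}-C|\xi|^{D-1}\ge\|r\|.\qquad\square$$

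### 6.5 Proof of Theorem 2

Plant the pattern $Z_0$ of Proposition 1 or a pattern from Proposition 2, and let $\mathcal N$ satisfy (11). Fix $\eta$ small enough for Lemmas 3–7 and the estimates below.

**Starting points.** For $\eta'>0$, let $\mathcal O$ be the open set of points with

$$\|z-z^\star\|<\eta',\qquad r\ne0,\qquad\varepsilon<\eta',\qquad\beta>\bar\beta-\vartheta,\qquad\xi>0.\tag{17}$$

To see that it is nonempty, let $f_b$ be a unit eigenvector of $K^\star$ for $b$, and consider $z=\bar z(\xi)+\psi'(\xi)W^\star f_b/b$. This point lies in the slice with coordinate $\xi$. As $\xi\downarrow0$, equations (13) and (16) give

$$g=\psi'(\xi)\big(T^\star(f+f_b)+o(1)\big).$$

So $\varepsilon\to0$, $\nu\to(f+f_b)/\sqrt2$ and $\beta\to\bar\beta$. Hence $z\in\mathcal O$ for small $\xi>0$.

**The zigzag persists.** Let $z_0\in\mathcal O$, and define $z_{t+1}=z_t^+$ as long as $z_t$ is balanced. By Lemmas 3 and 7,

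$$\xi_t-\xi_{t+1}=\frac{f^Tr_t}{m_t}+o(\|r_t\|)\asymp\xi_t^{D-1}\asymp\|r_t\|.\tag{18}$$

Since $D\ge4$, the numbers $\xi_t$ remain positive and decrease.

Suppose that $z_0,\dots,z_t$ are balanced. Summing (18) gives $\sum_{i\le t}\|r_i\|=O(\xi_0)=O(\eta')$. Lemma 3 then gives

$$\|z_{t+1}-z^\star\|=O(\eta'),\qquad\sum_{i\le t+1}\varepsilon_i=O(\eta'),\qquad\beta_{t+1}\ge\bar\beta-\vartheta-O(\eta'),\qquad r_{t+1}\ne0,\tag{19}$$

with constants independent of $t$. If $\eta'$ is small enough, $z_{t+1}$ is balanced. By induction, every $z_t$ is balanced. Lemmas 7 and 4 show that these points are the iterates of Algorithm 1. They also give the claims about uniqueness, step sizes and $\dim U_t$.

**Rates.** By (18), $\xi_{t+1}^{-(D-2)}-\xi_t^{-(D-2)}\asymp1$, so $\xi_t\asymp t^{-1/(D-2)}$. By (16) and Lemmas 5 and 7,

$$\|\theta_t-\theta^\star\|\asymp\xi_t,\qquad\varphi(z_t)=\psi(\xi_t)+O(\xi_t^{2D-2})\asymp\xi_t^D.$$

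Since $D/(D-2)=\gamma_d$, two of the three rates follow.

For the remaining one, (2) gives $\|Y_t-Y^\star\|^2=O(\xi_t^D)$. Conversely, $X^\star u_t=X_tu_t+(G_t-G^\star)u_t$ and $u^TX^\star u=O(\|X^\star u\|^2)$. So (12) gives

$$\xi_t^D\asymp\varphi(z_t)=O\big(\|Y_t-Y^\star\|^2+\xi_t^{2D-2}\big).$$

Hence $\|Y_t-Y^\star\|^2\asymp\xi_t^D$. $\square$

### 6.6 Proof of Theorem 3

Plant $Z'_\tau$, using the same $\lambda_S$ and $u^\star$ for all $\tau$. For $\tau>0$, we have $|G^\star_{ij}|<\lambda_S$ wherever $S^\star_{ij}=0$. By Proposition 1, the eigenvalues of $G^\star$ on $(u^\star)^\perp$ lie in $(-\lambda_L,\lambda_L)$. These two facts are assumption (16) of [9].

**The linear rate.** The objects $E$, $S^\star$, $Y^\star$ and $B$ do not depend on $\tau$, and $X^\star$ is continuous in $\tau$. So $a$ and $b$ are continuous in $\tau$, and $a=0<b$ at $\tau=0$. Fix $\tau>0$ so small that

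$$\sqrt\rho<\frac{b-a}{b+a}<1.$$

Take $\vartheta$, and then $\eta$, sufficiently small. At balanced points, $\beta/m$ is then as close as we wish to $(b-a)/(b+a)$. Lemma 3 gives

$$\sqrt\rho\,\|r\|\le\|r^+\|\le\rho'\|r\|$$

for some $\rho'<1$. Condition (14) holds near $z^\star$, because $X^\star$ is positive definite on $(u^\star)^\perp$.

Define $\mathcal O$ by (17), omitting the condition on $\xi$. Let $f_a,f_b$ be unit eigenvectors of $K^\star$ for $a,b$. At $z^\star+sW^\star(f_a/a+f_b/b)$ the gradient is $sT^\star(f_a+f_b)+O(s^2)$, so this point lies in $\mathcal O$ for small $s>0$.

From any $z_0\in\mathcal O$, the geometric decay of $\|r_t\|$ gives $\sum_t\|r_t\|=O(\eta')$, and the induction (19) applies. By Lemma 4, the $z_t$ are the iterates of Algorithm 1, and $\dim U_t=2$. Since $A^\star\succ0$, we have $\varphi(z_t)\asymp\|r_t\|^2\ge c\rho^t$.

By (15), $u_{t+1}^T\hat Xu_{t+1}=0$. Therefore

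$$\varphi(z_{t+1})=B(Y_{t+1})+u_{t+1}^T(\hat G-G^\star)u_{t+1}=O\big(\|Y_t-Y^\star\|+\|Y_{t+1}-Y^\star\|\big),$$

which gives the bound for $Y$.

**The nuclear norm.** Near $z^\star$, all eigenvalues of $G^\star$, $L+G$ and $\hat G$ exceed $-\lambda_L$. Singular value thresholding of $L+G$ therefore returns $[L-X]_+$, and the selected left and right subspaces both equal $U$.

Let $R$ be symmetric with spectrum in $(-\lambda_L,\lambda_L]$. A square matrix $L'$ satisfies $R\in\lambda_L\partial\|L'\|_*$ exactly when it is symmetric and positive semidefinite with range in $\ker(\lambda_LI-R)$. Apply this to $G^\star$ and to the compression of $\hat G$ to $U$. The optimality and uniqueness arguments of Lemmas 1 and 4 then hold unchanged for the nuclear norm problem. It therefore has the same minimizer and the same iterates. $\square$
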